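\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{\textbf{Sharp Rates and Unbiased Estimation at Finite Expected Cost
for the Schr\"odinger--F\"ollmer Sampler}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger--F\"ollmer sampler approximates a law $\pi$ on $\R^d$, with
density proportional to $f$ relative to the standard Gaussian, by an Euler scheme of
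step $\Delta_l$ whose drift is estimated from $N$ Gaussian samples. Ruzayqat, Beskos,
Crisan, Jasra and Kantas proved that the mixed difference in $(l,N)$ has second moment
$\cO(\Delta_l/N)$ and conjectured the rate $\cO(\Delta_l^2/N)$. Their unbiased
estimator has infinite expected cost. We prove the conjecture, for all moments and
uniformly in time, with one derivative fewer and without upper or lower bounds on $f$.
With the original number of derivatives, we prove a matching lower bound for every
target in our class other than $\mathcal{N}_d(m,I)$, and we show that an antithetic
coupling improves the rate to $\cO(\Delta_l^2/N^2)$. Our growth condition
$\nabla\log f(x)=o(|x|)$ cannot be relaxed to $\cO(|x|)$. Under the weaker smoothness
assumption we obtain an unbiased estimator with finite variance and finite expected
cost, so a mean square error of $\epsilon^2$ has expected cost $\cO(\epsilon^{-2})$.
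\end{abstract}

\section{Introduction}

We wish to compute $\pi(\varphi)=\int\varphi(x)\pi(x)dx$, where $\pi$ is a positive
probability density on $\R^d$ whose normalizing constant is unknown. Let $\phi$ be the
standard Gaussian density, let $f$ be a positive multiple of $\pi/\phi$, and put
$h(x,t)=\E[f(x+\sqrt{1-t}\,Z)]$ with $Z\sim\mathcal{N}_d(0,I)$. For a Brownian motion
$W$, F\"ollmer's diffusion \cite{follmer}
\begin{equation}\label{eq:sde}
dX_t=b(X_t,t)dt+dW_t,\qquad X_0=0,\qquad b=\nabla\log h,
\end{equation}
satisfies $X_1\sim\pi$. The Schr\"odinger--F\"ollmer sampler (SFS) of
\cite{huang,jiao} is the Euler scheme for \eqref{eq:sde}, with step $\Delta_l=2^{-l}$
and with $h$ replaced by an average over $N$ Gaussians. Both approximations cause bias.

Ruzayqat, Beskos, Crisan, Jasra and Kantas \cite{rbcjk} remove the two biases by
drawing $l$ and $N$ at random, following \cite{mcl,rhee,jly}. Write $X^{l,N}$ for the
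scheme which uses the same $N$ Gaussians at every step, and $X^l$ for the scheme with
exact drift. Their main result \cite[Theorem 3.1]{rbcjk} is
\begin{equation}\label{eq:old}
\E\big|(X_1^{l,N}-X_1^{l-1,N})-(X_1^l-X_1^{l-1})\big|^2\le\frac{C\Delta_l}{N}.
\end{equation}
It is proved under their assumption (A1): $f$ is bounded away from zero, and $f$,
$\nabla f$, $\nabla^2f$ are bounded and Lipschitz. The resulting estimator reaches a mean
square error (MSE) of $\cO(\epsilon^2)$ at a cost which is
$\cO(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ with high probability, but which has infinite
mean. In \cite[Remark 3.1]{rbcjk} the authors conjecture that $\Delta_l^2/N$ can replace
$\Delta_l/N$. They also leave open whether a faster rate in $N$, which is needed for a
finite expected cost, can be achieved.

Later work has improved the error bounds for the law of the SFS. For smooth $f$ bounded
away from zero, Wang and Zhang \cite{wz1} obtain $\cO(\Delta_l+N^{-1/2})$ in
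Wasserstein distance. With Gaussians redrawn at each step, they obtain
$\cO(\Delta_l|\log\Delta_l|+N^{-1})$ in total variation \cite{wz2}. A Runge--Kutta scheme
of order nearly $3/2$ is given in \cite{lwz}. Densities that may vanish are treated in
\cite{kn}, and a likelihood-free version in \cite{rho}. The bounds just quoted are
\emph{sums} of two errors, whereas \eqref{eq:old} concerns their \emph{product}. We know
of no improvement of \eqref{eq:old}.

Our contributions are the following.
\begin{enumerate}
\item We prove the conjectured rate $\Delta_l^2/N$, for all moments and in the supremum
norm (Theorem \ref{thm:main}). We assume only that $\nabla\log f$ is locally Lipschitz
and that $|\nabla\log f|^2+|\nabla^2\log f|=o(|x|^2)$.
\item We split the sampling error into an empirical mean and a remainder. With the
number of derivatives used in \cite{rbcjk}, the mixed difference of the remainder has
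second moment $\cO(\Delta_l^2/N^2)$ (Theorem \ref{thm:lin}). An antithetic coupling
inherits this rate (Proposition \ref{prop:xi}).
\item Under the assumption in 1., we construct an unbiased SFS estimator whose variance
and expected cost are both finite (Theorem \ref{thm:cost}). A variant covers all measurable
$\varphi$ of at most exponential growth.
\item We show that the rate in 1.\ is exact for every sufficiently smooth target in our
class, except when the drift is constant (Theorem \ref{thm:lower}). The rate fails in
general if $o(|x|^2)$ is replaced by $\cO(|x|^2)$ (Proposition \ref{prop:fail}).
\end{enumerate}

Items 1--3 answer both questions of \cite[Remark 3.1]{rbcjk}, and they do so for targets
such as logistic regression posteriors, which (A1) excludes. Item 4 shows that a change of
estimator is necessary for a finite expected cost. These are statements about the SFS.
Unbiased estimators of finite cost which use no diffusion are already known; see
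\cite{bg,djkw}. We do not track the dependence of constants on $d$, and we report no
simulations.

Several of our tools come from earlier work. The antithetic splitting of a sample is the
device used for debiasing in \cite{bg}, and the possibility of sharpening the rate in $N$
by existing debiasing ideas is raised in \cite{rbcjk}. Splitting has been combined with
time discretization for McKean--Vlasov equations \cite{ht,st} and for stochastic gradient
algorithms \cite{mss}. In \cite{ht} the product rates are assumed. The reduction of an
Euler error to a Brownian quadrature error by Girsanov's theorem appears in
\cite{dg,ns}, and quadrature of order one for integrands with one weak derivative appears in
\cite{alt}. We derive the quadrature bound that we need from the forward--backward
martingale decomposition of \cite{lz,fps}.

Section \ref{sec:algo} gives the assumptions and the estimator. Section \ref{sec:theory}
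states and proves the main results. The supporting lemmata are in Appendix \ref{app}.

\section{Algorithm}\label{sec:algo}

\subsection{The SFS with Fixed Gaussians}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_q$ for the
$L_q$-norm. For a process $\xi$ we put $\xi^*=\sup_{t\le1}|\xi_t|$. Derivatives of
locally Lipschitz functions are set to zero on the null set where they do not exist.

A Borel function $F$ on $\R^d$ is called \emph{tame} if
$\sup_xe^{-\eta|x|^2}|F(x)|<\infty$ for every $\eta>0$. A tame function of a Gaussian
variable has all moments. For $k\in\{0,1,2\}$, let $\cT_k$ be the set of
$F\in\mathcal{C}^k$ such that $\nabla^kF$ is locally Lipschitz and $\nabla^{k+1}F$ is
tame. The derivatives of lower order are then tame too.

Let $Z^1,Z^2,\dots$ be i.i.d.\ $\mathcal{N}_d(0,I)$ and independent of $W$. For tame $F$ put
\[
\overline F(x,t)=\E[F(x+\sqrt{1-t}\,Z)],\qquad
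\widehat F(x,t)=\frac1N\sum_{i=1}^NF(x+\sqrt{1-t}\,Z^i).
\]
Thus $h=\overline f$. We set $\hat h=\widehat f$ and $\hat b=\nabla\hat h/\hat h$. For
$l\in\N_0$ let $\tau_s=\tau^l_s=\Delta_l\lfloor s/\Delta_l\rfloor$. We also allow
$l=\infty$, with $\Delta_\infty=0$ and $\tau^\infty_s=s$. Define
\begin{equation}\label{eq:euler}
X^{l,N}_t=W_t+\int_0^t\hat b(X^{l,N}_{\tau_s},\tau_s)ds,\qquad
X^{l}_t=W_t+\int_0^tb(X^{l}_{\tau_s},\tau_s)ds.
\end{equation}
At grid points these are the schemes in \eqref{eq:old}, and $X^\infty=X$. With $V=\log f$,
our assumptions are as follows.
\begin{itemize}
\item[\textbf{(B1)}] $V\in\mathcal{C}^1$, $\nabla V$ is locally Lipschitz, and
$|\nabla V(x)|^2+|\nabla^2V(x)|=o(|x|^2)$ as $|x|\to\infty$.
\item[\textbf{(B2)}] (B1) holds and $V\in\cT_2$.
\end{itemize}
Under (B$k$) we have $V=o(|x|^2)$, so $f\in\cT_k$ and $1/f$ is tame. By Lemma
\ref{lem:path}, the equations \eqref{eq:euler} are well posed for $l=\infty$, and
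$X_1\sim\pi$.

\begin{rem}
Assumption (A1) of \cite{rbcjk} implies (B2). The basic assumption of
\cite{wz1,wz2,lwz}, that $f$ and $\nabla f$ are Lipschitz and $\inf f>0$, implies (B1). After a
linear change of variables, (B2) also holds for logistic regression with a Gaussian prior
and for finite Gaussian mixtures with a common covariance. In both cases the first three
derivatives of $V$ are bounded, while in general $V$ is not. Regression with a Huber loss
and a standard Gaussian prior satisfies (B1), although $V\notin\mathcal{C}^2$ in general.
\end{rem}

\subsection{Unbiased Estimation with Antithetic Samples}

We use one of two approximations $\Phi^{l,N}$ of $\pi(\varphi)$.
\begin{itemize}
\item[(S)] For $\varphi\in\cT_1$, take $\Phi^{l,N}=\varphi(X_1^{l,N})$.
\item[(M)] For $\varphi$ which is only tame, stop at any fixed $T\in(0,1)$ and finish by
importance sampling. Put $\sigma=\sqrt{1-T}$, attach to each $Z^i$ an independent
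$\zeta^i\sim\mathcal{N}_d(0,I)$, and set
\[
\hat m_F(x)=\frac1N\sum_{i=1}^NF(W_T+\sigma\zeta^i)
\exp\Big\{\frac{\zeta^i\cdot(x-W_T)}{\sigma}-\frac{|x-W_T|^2}{2\sigma^2}\Big\}.
\]
Take $\Phi^{l,N}=\hat m_{f\varphi}(X_T^{l,N})/\hat m_f(X_T^{l,N})$.
\end{itemize}
For $N=2^p$ with $p\ge1$, let $\Phi_{(1)}^{l,N/2}$ and $\Phi_{(2)}^{l,N/2}$ be computed from
the first and the second half of the sample, with the same $W$. Define
\begin{equation}\label{eq:xi}
G_{l,p}=\Phi^{l,N}-\tfrac12\big(\Phi_{(1)}^{l,N/2}+\Phi_{(2)}^{l,N/2}\big),\qquad
\xi_{l,p}=G_{l,p}-G_{l-1,p},
\end{equation}
with the conventions $G_{l,0}=\Phi^{l,1}$ and $G_{-1,p}=0$. The estimator is given in
Algorithm \ref{alg}. In case (S) it differs from that of \cite{rbcjk} in the average over
the two halves and in the law of $(L,P)$.

\begin{algorithm}[ht]
Input: number of replicates $M$; exponent $\alpha>1$.
\begin{enumerate}
\item Independently for $i\in\{1,\dots,M\}$:
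\begin{itemize}
\item[a.] Draw $(L,P)\in\N_0^2$ from $\mathsf{p}(l,p)=(1-2^{-\alpha})^22^{-\alpha(l+p)}$.
\item[b.] Draw $Z^1,\dots,Z^{2^P}$, and draw $W$ on the grid of level $L$. In case (M),
also draw $W_T$ and $\zeta^1,\dots,\zeta^{2^P}$.
\item[c.] Run the (at most six) Euler schemes needed in \eqref{eq:xi}, and set
$\widehat{\pi(\varphi)}(i)=\xi_{L,P}/\mathsf{p}(L,P)$.
\end{itemize}
\item Return $M^{-1}\sum_{i=1}^M\widehat{\pi(\varphi)}(i)$.
\end{enumerate}
\caption{Antithetic unbiased estimator of $\pi(\varphi)$.}\label{alg}
\end{algorithm}

Counting function evaluations, arithmetic operations and Gaussian draws, the cost of
$\xi_{l,p}$ is $\cO(2^{l+p})$. We therefore need $\E[\xi_{l,p}^2]\le C2^{-s(l+p)}$ for some
$s>1$.

\section{Theoretical Results}\label{sec:theory}

Throughout, $C$ is a finite constant which may change from line to line. It may depend on
$f,\varphi,d,T$ and on the order $q$ of a moment. It does not depend on $l$, $N$, the time
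variable, or the parameter $\lambda$ introduced below.

\subsection{Bounds on the Mixed Differences}

Put $D^{l,N}=X^{l,N}-X^l$. The vector in \eqref{eq:old} is $D_1^{l,N}-D_1^{l-1,N}$.

\begin{theorem}\label{thm:main}
Assume (B1). For each $q\in[1,\infty)$ there is $C<\infty$ such that, for all
$(l,N)\in\N^2$,
\[
\big\|(D^{l,N}-D^{l-1,N})^*\big\|_q\le\frac{C\Delta_l}{\sqrt N}.
\]
In particular,
\[
\E\big|(X_1^{l,N}-X_1^{l-1,N})-(X_1^l-X_1^{l-1})\big|^2\le\frac{C\Delta_l^2}{N}.
\]
\end{theorem}

We first set up notation for the proof. Let $r=\hat h/h-1$. Then
\begin{equation}\label{eq:split}
\gamma:=\hat b-b=\frac{\nabla r}{1+r}=\beta+\rho,\qquad\text{where}\quad
\beta=\nabla r,\quad\rho=-r\gamma.
\end{equation}
For $\lambda\in[0,1]$ put $U^{l,\lambda}=X^l+\lambda D^{l,N}$. The quadrature error of a
process $\xi$ is
\[
Q^l_t[\xi]=\int_0^t(\xi_s-\xi_{\tau_s^l})ds.
\]
A \emph{field} is a locally Lipschitz function $g$ on $\R^d\times[0,1)$ which depends
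measurably on $Z^1,\dots,Z^N$. Let $\kappa$ be a power of $N$. We use three classes of
objects which depend on $N$. In each definition the bounds are required for every
$q<\infty$.
\begin{itemize}
\item A field $g$ is in $\cG(\kappa)$ if, for all $t\in(0,1)$ and all $l$,
\[
\|g(W_t,t)\|_q\le C\kappa,\quad
\|\nabla g(W_t,t)\|_q\le\frac{C\kappa}{\sqrt{1-t}},\quad
\|Q^l[g(W_\cdot,\cdot)]^*\|_q\le C\kappa\Delta_l.
\]
The first bound extends to $t=0$ by Fatou's lemma.
\item A family of processes $H^l_t=H^l_0+\int_0^t\dot H^l_sds$, $l\in\N_0\cup\{\infty\}$,
is in $\cP(\kappa)$ if
\[
\|H^l_0\|_q+\sup_{s<1}\|\dot H^l_s\|_q\le C\kappa,\qquad
\|(H^l-H^\infty)^*\|_q\le C\kappa\Delta_l.
\]
\item A family of random variables $E^l$, $l\in\N_0\cup\{\infty\}$, is in $\cR(\kappa)$ if
$\|E^l\|_q\le C\kappa$ and $\|E^l-E^\infty\|_q\le C\kappa\Delta_l$.
\end{itemize}
By H\"older's inequality, a product of members of $\cP(\kappa)$ and $\cP(\kappa')$ is in
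$\cP(\kappa\kappa')$, and likewise for $\cR$. Both classes are preserved by sums and by
averages over $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Subtracting the two equations in \eqref{eq:euler} gives
\[
D_t^{l,N}=\int_0^t\gamma(X^{l,N}_{\tau_s},\tau_s)ds
+\int_0^t\Big(\int_0^1\nabla b(U^{l,\lambda}_{\tau_s},\tau_s)d\lambda\Big)
D^{l,N}_{\tau_s}ds.
\]
By Lemma \ref{lem:fields}, $\gamma\in\cG(N^{-1/2})$. Lemma \ref{lem:int}, with $H\equiv1$ and
$\lambda=1$, shows that the first integral is in $\cP(N^{-1/2})$. Lemma \ref{lem:linear}
then gives
\begin{equation}\label{eq:D}
(D^{l,N})_l\in\cP(N^{-1/2}).
\end{equation}
The theorem follows on comparing both $D^{l,N}$ and $D^{l-1,N}$ with $D^{\infty,N}$.
\end{proof}

Next we isolate the part of $D^{l,N}$ which is linear in the sample. Define
\begin{equation}\label{eq:Y}
Y_t^{l,N}=\int_0^t\big\{\beta(X^l_{\tau_s},\tau_s)
+\nabla b(X^l_{\tau_s},\tau_s)Y^{l,N}_{\tau_s}\big\}ds,\qquad R^{l,N}=D^{l,N}-Y^{l,N}.
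\end{equation}
We have $\beta=N^{-1}\sum_i\beta^{Z^i}$, where
$\beta^z(x,t)=\nabla_x\{f(x+\sqrt{1-t}\,z)/h(x,t)\}$ and $\E[\beta^Z(x,t)]=0$. Since
\eqref{eq:Y} is linear and $X^l$ is a function of $W$,
\begin{equation}\label{eq:avg}
Y_t^{l,N}=\frac1N\sum_{i=1}^Ny^l_t(W,Z^i)
\end{equation}
for a functional $y^l$ which does not depend on $N$. Given $W$, the summands are i.i.d.\ and
centred.

\begin{theorem}\label{thm:lin}
Let $q\in[1,\infty)$. Under (B1), $(Y^{l,N})_l\in\cP(N^{-1/2})$ and
$\|(R^{l,N})^*\|_q\le C/N$. Under (B2), $(R^{l,N})_l\in\cP(N^{-1})$, so that for all
$(l,N)\in\N^2$
\[
\big\|(R^{l,N}-R^{l-1,N})^*\big\|_q\le\frac{C\Delta_l}{N}.
\]
\end{theorem}

\begin{proof}
The claim on $Y$ follows from Lemmata \ref{lem:fields}, \ref{lem:int} and
\ref{lem:linear}, as for \eqref{eq:D}. By \eqref{eq:split} and \eqref{eq:Y},
\[
R^{l,N}_t=\int_0^t\Xi^l_{\tau_s}ds+\int_0^t\nabla b(X^l_{\tau_s},\tau_s)R^{l,N}_{\tau_s}ds,
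\]
where
\begin{align*}
\Xi^l_t&=\rho(X^{l,N}_t,t)+\big\{\beta(X^{l,N}_t,t)-\beta(X^l_t,t)\big\}
+\big\{b(X^{l,N}_t,t)-b(X^l_t,t)-\nabla b(X^l_t,t)D^{l,N}_t\big\}\\
&=\rho(X^{l,N}_t,t)+\int_0^1\Big\{\nabla\beta(U^{l,\lambda}_t,t)D^{l,N}_t
+(1-\lambda)\nabla^2b(U^{l,\lambda}_t,t)[D^{l,N}_t,D^{l,N}_t]\Big\}d\lambda.
\end{align*}
Here we used the mean value formula of Lemma \ref{lem:gir} for $\beta$, and the smoothness of
$b$ for $t<1$. The integral vanishes at $t=0$.

Under (B1), Lemma \ref{lem:fields} gives $\rho\in\cG(N^{-1})$, $\beta\in\cG(N^{-1/2})$ and
$\nabla b\in\cG(1)$. By Lemma \ref{lem:gir}, \eqref{eq:D} and H\"older's inequality,
\[
\|\Xi^l_{\tau_s}\|_q\le CN^{-1}(1-\tau_s)^{-1/2}\le CN^{-1}(1-s)^{-1/2}.
\]
Gr\"onwall's inequality gives $(R^{l,N})^*\le e^K\int_0^1|\Xi^l_{\tau_s}|ds$, with $K$ from
Lemma \ref{lem:path}. Hence $\|(R^{l,N})^*\|_q\le C/N$.

Under (B2) we also have $\nabla\beta\in\cG(N^{-1/2})$ and $\nabla^2b\in\cG(1)$. Apply Lemma
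\ref{lem:int} with $(g,H)$ equal to $(\rho,1)$, $(\nabla\beta,D)$ and
$(\nabla^2b,D\otimes D)$. It shows that $\int_0^\cdot\Xi^l_{\tau_s}ds$ is in $\cP(N^{-1})$.
Lemma \ref{lem:linear} completes the proof.
\end{proof}

\subsection{Variance and Cost}

\begin{prop}\label{prop:xi}
Assume (B1), and consider case (S) or (M). For $q\in[1,\infty)$, $(l,p)\in\N_0^2$ and $N=2^p$,
\[
\|\xi_{l,p}\|_q\le C\min\Big\{\frac{\Delta_l}{\sqrt N},\frac1N\Big\}
\le C\Big(\frac{\Delta_l}{N}\Big)^{2/3}.
\]
If (B2) holds, and if $\varphi\in\cT_2$ in case (S), then $\|\xi_{l,p}\|_q\le C\Delta_l/N$.
\end{prop}

\begin{proof}
We show that
\begin{equation}\label{eq:dec}
\Phi^{l,N}=\Phi^l+\Lambda^{l,N}+E^{l,N},
\end{equation}
with the following properties:
\begin{itemize}
\item $\Phi^l\in\cR(1)$ depends only on $W$, and $\E[\Phi^\infty]=\pi(\varphi)$;
\item $\Lambda^{l,N}\in\cR(N^{-1/2})$ is an empirical mean over the sample, as in
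\eqref{eq:avg};
\item $E^{l,N}\in\cR(N^{-1/2})$ and $\|E^{l,N}\|_q\le C/N$. Under the stronger hypotheses,
$E^{l,N}\in\cR(N^{-1})$.
\end{itemize}
This suffices. For $p\ge1$ the first two terms of \eqref{eq:dec} cancel in $G_{l,p}$, and
the bounds follow from those on $E$. For $p=0$ they follow from $\Phi^{l,1}\in\cR(1)$. Finally,
$\min\{a,a'\}\le a^{2/3}(a')^{1/3}$.

\emph{Case (S).} Let $\psi\in\cT_k$ with $k\in\{1,2\}$, and fix $t\in(0,1]$. By Lemmata
\ref{lem:gir} and \ref{lem:euler}, $\nabla^j\psi(U_t^{l,\lambda})\in\cR(1)$ for $j\le k$. Put
$E^{l,N}=\psi(X_t^{l,N})-\psi(X^l_t)-\nabla\psi(X^l_t)Y^{l,N}_t$. Then
\begin{align*}
E^{l,N}&=\int_0^1\nabla\psi(U_t^{l,\lambda})D_t^{l,N}d\lambda-\nabla\psi(X^l_t)Y^{l,N}_t\\
&=\nabla\psi(X^l_t)R^{l,N}_t
+\int_0^1\big\{\nabla\psi(U_t^{l,\lambda})-\nabla\psi(X^l_t)\big\}D_t^{l,N}d\lambda.
\end{align*}
We use \eqref{eq:D} and Theorem \ref{thm:lin}. The first line gives
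$E^{l,N}\in\cR(N^{-1/2})$. The second line and \eqref{eq:mv} give $\|E^{l,N}\|_q\le C/N$. If
$k=2$, the last integral equals
$\int_0^1(1-\lambda)\nabla^2\psi(U_t^{l,\lambda})[D_t^{l,N},D_t^{l,N}]d\lambda$, so
$E^{l,N}\in\cR(N^{-1})$ under (B2). Taking $\psi=\varphi$ and $t=1$ gives \eqref{eq:dec}.

\emph{Case (M).} The Gaussian change of mean formula gives
$\E[\hat m_F(x)\,|\,W,Z^1,\dots,Z^N]=m_F(x):=\overline F(x,T)$. All derivatives of $m_F$
are tame, and so is $1/m_f$ by Jensen's inequality. Thus $u=m_{f\varphi}/m_f\in\cT_2$. By Lemma
\ref{lem:path},
\[
\E[u(X_T)]=\E[h(W_T,T)u(W_T)]/h(0,0)=\pi(\varphi).
\]
Write
\[
\frac{\hat m_{f\varphi}}{\hat m_f}=u+u_1+u_2,\qquad
u_1=\frac{\hat m_{f\varphi}-u\hat m_f}{m_f},\qquad
u_2=-u_1\frac{\hat m_f-m_f}{\hat m_f}.
\]
Let $x=U_T$, where $U$ is a convex combination of the processes \eqref{eq:euler}. Then
$(x,W_T)$ is independent of $(\zeta^i)$, and $|x-W_T|^2\le K$. Since $K$ has all exponential
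moments, the summands of $\hat m_F$ and their derivatives at $x$ are bounded in every $L_q$.
So are the reciprocals of the summands of $\hat m_f(x)$, and hence so is $1/\hat m_f(x)$ by
Jensen's inequality. By the conditional Marcinkiewicz--Zygmund inequality, $u_1$, $\nabla u_1$ and
$\nabla^2u_1$ at $x$ are $\cO(N^{-1/2})$ in every $L_q$, while $u_2$ and $\nabla u_2$ are
$\cO(N^{-1})$.

The mean value formula and Lemma \ref{lem:euler} now show that $u_1(X_T^l)$ and
$\nabla u_1(U^{l,\lambda}_T)$ are in $\cR(N^{-1/2})$, and that
$u_2(X_T^{l,N})\in\cR(N^{-1})$. We have
\[
\Phi^{l,N}=u(X_T^{l,N})+u_1(X^l_T)
+\Big\{\int_0^1\nabla u_1(U^{l,\lambda}_T)D_T^{l,N}d\lambda+u_2(X_T^{l,N})\Big\}.
\]
The first term is covered by case (S), with $\psi=u$ and $t=T$. The second is an empirical
mean, and the third is in $\cR(N^{-1})$.
\end{proof}

In case (S), \eqref{eq:dec} shows that $\varphi(X_1^{l,N})-\varphi(X_1^l)\in\cR(N^{-1/2})$.
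Hence the rate in \cite[Proposition 3.1]{rbcjk} also improves to $\Delta_l^2/N$.

\begin{theorem}\label{thm:cost}
Assume (B1), consider case (S) or (M), and let $1<\alpha<4/3$. Then each replicate in
Algorithm \ref{alg} has mean $\pi(\varphi)$, finite variance and finite expected cost.
Consequently an MSE of at most $\epsilon^2$ is attained at expected cost
$\cO(\epsilon^{-2})$. Under the stronger hypotheses of Proposition \ref{prop:xi}, any
$1<\alpha<2$ may be used.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:xi}, $\E[\xi_{l,p}^2]\le C2^{-s(l+p)}$, with $s=4/3$ or $s=2$
respectively. The second moment and the expected cost of a replicate are therefore at most
constant multiples of
\[
\sum_{l,p}2^{(\alpha-s)(l+p)}\qquad\text{and}\qquad\sum_{l,p}2^{(1-\alpha)(l+p)}.
\]
Both series converge. The mean is the absolutely convergent sum
$\sum_{l,p}\E[\xi_{l,p}]$. Its partial sum over $l,p\le n$ telescopes to
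$\E[\Phi^{n,2^n}]$, which tends to $\pi(\varphi)$ by \eqref{eq:dec}. Now take $M$ of order
$\epsilon^{-2}$.
\end{proof}

\subsection{Sharpness}

If $\pi=\mathcal{N}_d(m,I)$, then $\hat b=b=m$ and $D^{l,N}=0$. Under (B2), this is the only
case in which Theorem \ref{thm:main} can be improved.

\begin{theorem}\label{thm:lower}
Assume (B2), and suppose that $\pi$ is not of the form $\mathcal{N}_d(m,I)$. There are $c>0$
and $n_0\in\N$ such that, for all $l,N\ge n_0$,
\[
\E\big|(X_1^{l,N}-X_1^{l-1,N})-(X_1^l-X_1^{l-1})\big|^2\ge\frac{c\Delta_l^2}{N}.
\]
\end{theorem}

\begin{proof}
Put $\sigma_l=\|y_1^l(W,Z^1)-y_1^{l-1}(W,Z^1)\|_2$. By \eqref{eq:avg} and Theorem
\ref{thm:lin},
\begin{equation}\label{eq:exact}
\Big|\,\|D_1^{l,N}-D_1^{l-1,N}\|_2-\frac{\sigma_l}{\sqrt N}\Big|\le\frac{C\Delta_l}{N}.
\end{equation}
So it is enough to prove that $\liminf_l\sigma_l/\Delta_l>0$. Suppose instead that
$\sigma_l/\Delta_l\to0$ along a subsequence. We show that $\nabla V$ is then constant. From now
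on $N=1$ and $Y=Y^{\infty,1}$.

\emph{Step 1: a perturbation which the coarse scheme does not see.} Fix a unit vector
$v\in\R^d$ and a dyadic $t_0\in(0,1]$. Let $\chi^l$ equal $1$ at the odd multiples of
$\Delta_l$ in $[0,t_0]$, equal $0$ at the other multiples of $\Delta_l$, and be linear in
between. The process $W'=W+\Delta_l\chi^lv$ has drift bounded by $1$. Hence Lemma
\ref{lem:gir} gives $\|y^l_1(W',Z^1)-y^{l-1}_1(W',Z^1)\|_1\le C\sigma_l$. Also
$y_1^{l-1}(W',Z^1)=y_1^{l-1}(W,Z^1)$, since $W'=W$ on the grid of level $l-1$. Thus, along the
subsequence,
\begin{equation}\label{eq:zero}
\Delta_l^{-1}\big\{y_1^l(W',Z^1)-y_1^l(W,Z^1)\big\}\to0\quad\text{in }L_1.
\end{equation}

\emph{Step 2: the pathwise limit.} Fix a realization of $(W,Z^1)$. The pair
$\Theta^l=(X^l,Y^{l,1})$ is the Euler scheme with noise $(W,0)$ and drift
\[
B\big((x,y),t\big)=\big(b(x,t),\,\nabla b(x,t)y+\beta(x,t)\big).
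\]
Under (B2), $B$ and $\nabla B$ are continuous on $\R^{2d}\times[0,1)$ and bounded on its
bounded subsets. Let $\widetilde\Theta^l$ be the scheme driven by $W'$. Both schemes are
bounded uniformly in $l$, because $b$ has linear growth and the second equation is linear. By
Gr\"onwall's inequality and dominated convergence, both converge uniformly to $(X,Y)$.

Put $\bar v=(v,0)$ and $\theta^l=\Delta_l^{-1}(\widetilde\Theta^l-\Theta^l)-\chi^l\bar v$.
Then
\[
\theta^l_t=\int_0^t\mathsf{M}^l_s(\theta^l_{\tau_s}+\chi^l_{\tau_s}\bar v)ds,\qquad
\mathsf{M}^l_s=\int_0^1\nabla B\big((1-\lambda)\Theta^l_{\tau_s}
+\lambda\widetilde\Theta^l_{\tau_s},\tau_s\big)d\lambda.
\]
The matrices $\mathsf{M}^l_s$ converge boundedly and pointwise on $[0,1)$ to
\[
\mathsf{M}_s=\begin{pmatrix}A_s&0\\ \Gamma_s&A_s\end{pmatrix},\qquad
A_s=\nabla b(X_s,s),\quad
\Gamma_s=\nabla^2b(X_s,s)[Y_s,\cdot\,]+\nabla\beta(X_s,s).
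\]
The functions $s\mapsto\chi^l_{\tau_s}$ converge weakly in $L_2[0,1]$ to
$\frac12\mathbf{1}_{[0,t_0]}$. By Gr\"onwall's inequality, $\theta^l$ converges uniformly to
the solution of $\dot\theta=\mathsf{M}(\theta+\frac12\mathbf{1}_{[0,t_0]}\bar v)$,
$\theta_0=0$. Let $\dot\Psi=-\Psi\mathsf{M}$ with $\Psi_1=I$. Differentiating $\Psi\theta$
gives $\theta_1=\frac12(\Psi_0-\Psi_{t_0})\bar v$. In block form,
\[
\Psi=\begin{pmatrix}J&0\\ \widetilde J&J\end{pmatrix},\qquad
\frac{d\widetilde J}{ds}=-\widetilde JA-J\Gamma,\qquad\widetilde J_1=0,
\]
and $J_s$ is invertible.

The left side of \eqref{eq:zero} is the second component of $\theta^l_1$. Hence
$(\widetilde J_0-\widetilde J_{t_0})v=0$ almost surely. This holds for each coordinate vector
$v$ and each dyadic $t_0$, so $\widetilde J$ is constant, and therefore zero. Thus $J\Gamma=0$.
By continuity, almost surely $\Gamma_s=0$ for all $s<1$.

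\emph{Step 3: small times.} Fix $x,z\in\R^d$. The law of $X$ is equivalent to Wiener measure,
and $X$ is independent of $Z^1$. So for each $t\in(0,1)$ the event
\[
\Big\{|Z^1-z|<t,\quad|X_t-x|<t,\quad\sup_{s\le t}|X_s|<|x|+1\Big\}
\]
has positive probability. On this event, \eqref{eq:Y} gives $|Y_t|\le C_{x,z}t$. Choose a
point of the event at which $\Gamma_t=0$, and let $t\to0$. By continuity,
$\nabla\beta^z(x,0)=0$.

Therefore, for every $z$, the function $x\mapsto f(x+z)/h(x,0)$ is affine. It is positive, so it
is constant. This gives $\nabla V(x+z)=b(x,0)$ for all $x$ and $z$. Hence $\nabla V$ is a
constant $m$ and $\pi=\mathcal{N}_d(m,I)$, a contradiction.
\end{proof}

\begin{rem}
Take $\varphi(x)=x$ in the setting of Theorem \ref{thm:lower}. The increment used in
\cite{rbcjk} compares a sample of size $N$ with one of size $N/2$. By \eqref{eq:exact}, its
$L_2$-norm is at least $(\sqrt2-1)\sigma_lN^{-1/2}-C\Delta_l/N$, however the two samples are
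coupled. For a fixed large $l$, the product of its second moment and its cost therefore stays
away from zero as $N=2^p\to\infty$. By the Cauchy--Schwarz inequality, no law of $(L,P)$ gives
that estimator both finite variance and finite expected cost.
\end{rem}

The next example satisfies (B1) with $\cO(|x|^2)$ in place of $o(|x|^2)$. Even
\eqref{eq:old} fails for it.

\begin{prop}\label{prop:fail}
Let $d=1$ and $f(x)=e^{ax^2/2}$ with $1/2\le a<1$. Then
$\sup_NN\,\E|D_1^{1,N}-D_1^{0,N}|^2=\infty$.
\end{prop}

\begin{proof}
Here $b(x,t)=ax/(1-a(1-t))$. Put $\gamma_0=\gamma(0,0)$. Then
$X^{1,N}_{1/2}=W_{1/2}+\gamma_0/2$, and \eqref{eq:euler} gives
\[
D_1^{1,N}-D_1^{0,N}=\tfrac12\gamma\big(X^{1,N}_{1/2},\tfrac12\big)-\frac{1-a}{2-a}\,\gamma_0.
\]
Since $a<1$, the variables $f^{(j)}(x+Z/\sqrt2)$, $j\le2$, are bounded in $L_2$ locally
uniformly in $x$. Apply the inequality $\sup_{[-n,n]}g^2\le C_n\int_{-n}^n(g^2+g'^2)$ to
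$(\hat h-h)(\cdot,\frac12)$ and to its derivative. It shows that
$\sqrt N\sup_{|x|\le n}|\gamma(x,\frac12)|$ is tight for each $n$. As $\gamma_0\to0$ almost
surely, $\sqrt N\gamma(X^{1,N}_{1/2},\frac12)$ is tight.

On the other hand, $\sqrt N\gamma_0=aN^{-1/2}\sum_iZ^if(Z^i)/\hat h(0,0)$, and
$\hat h(0,0)\to h(0,0)$. The summands are symmetric, and they have infinite variance because
$a\ge1/2$. By Fatou's lemma, $N\,\E[1-\cos(sZf(Z)/\sqrt N)]\to\infty$ for $s\ne0$. So the
characteristic function of $N^{-1/2}\sum_iZ^if(Z^i)$ tends to zero at every $s\neq0$, and
$\sqrt N\gamma_0$ is not tight. Hence $\sqrt N(D_1^{1,N}-D_1^{0,N})$ is not tight, and it
cannot be bounded in $L_2$.
\end{proof}

\appendix
\section{Technical Results for Section \ref{sec:theory}}\label{app}

Assumption (B1) is in force throughout this appendix. It is enough to prove moment bounds for
$q\ge2$. Let $\mathcal{F}_t$ be the completed filtration generated by $Z^1,\dots,Z^N$ and
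$(W_s)_{s\le t}$.

\begin{lem}\label{lem:path}
The equations \eqref{eq:euler} have unique solutions. There is a random variable $K\ge1$,
with $\sup_N\E[e^{qK}]<\infty$ for every $q$, and a random open ball containing the paths of
$X^l$ and $X^{l,N}$ for all $l$, such that on this ball, for all $t<1$,
\[
|b|^2+|\nabla b|\le K,\qquad|\hat b|^2+|\nabla\hat b|\le K.
\]
The law of $X$ has density $w\mapsto f(w_1)/h(0,0)$ with respect to Wiener measure. In
particular $X_1\sim\pi$.
\end{lem}

\begin{proof}
Put $x_i=x+\sqrt{1-t}\,Z^i$ and $w_i=f(x_i)/\sum_jf(x_j)$. Let
$S=\log(N^{-1}\sum_ie^{|Z^i|^2/4})$, so that $S\ge0$ and $\E[e^S]=2^{d/2}$. By (B1),
$|V(x_i)|\le C+(|x|^2+|Z^i|^2)/8$. Two applications of Jensen's inequality give
\[
\exp\Big(\frac18\sum_iw_i|Z^i|^2\Big)
\le\Big(\frac1N\sum_if(x_i)e^{|Z^i|^2/8}\Big)\Big(\frac1N\sum_i\frac1{f(x_i)}\Big)
\le Ce^{|x|^2/4+2S}.
\]
Thus $\sum_iw_i|x_i|^2\le C(1+|x|^2+S)$. Moreover, almost everywhere,
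\[
\hat b=\sum_iw_i\nabla V(x_i),\qquad
\nabla\hat b=\sum_iw_i(\nabla^2V+\nabla V\otimes\nabla V)(x_i)-\hat b\otimes\hat b.
\]
By (B1), for each $n\in\N$ there is therefore a deterministic $C_n$ such that
\begin{equation}\label{eq:growth}
|\hat b(x,t)|^2+|\nabla\hat b(x,t)|\le(|x|^2+S)/n+C_n.
\end{equation}
The same argument, with Gaussian expectations in place of averages, proves \eqref{eq:growth}
for $b$.

Both drifts are thus locally Lipschitz in $x$ and of linear growth, uniformly in $t$. So
\eqref{eq:euler} can be solved uniquely path by path. By Gr\"onwall's inequality, all solutions
stay in the ball of radius $\varrho=C(1+W^*+\sqrt S)$. Take
$K=1+\inf_n\{(\varrho^2+S)/n+C_n\}$. Some exponential moment of $\varrho^2+S$ is bounded
uniformly in $N$, so every exponential moment of $K$ is.

Finally, $h(W_t,t)=\E[f(W_1)|\mathcal{F}_t]$ is a positive martingale with
$dh(W_t,t)=(hb)(W_t,t)\cdot dW_t$. By Girsanov's theorem, $W$ solves \eqref{eq:sde}, with a new
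Brownian motion, under the measure $f(W_1)d\mathbb{P}/h(0,0)$. Pathwise uniqueness gives the
last assertion.
\end{proof}

Call $U$ \emph{admissible} if $U=W+\int_0^\cdot a_sds$, where $a$ is
$(\mathcal{F}_t)$-progressive and $|a_s|^2\le K$. Convex combinations of the processes
\eqref{eq:euler}, with deterministic weights, are admissible. The next lemma removes the
dependence between such a process and the sample.

\begin{lem}\label{lem:gir}
Let $U,U'$ be admissible and $q\ge1$. For every measurable functional $F$,
\[
\|F(Z^1,\dots,Z^N,U)\|_q\le C\|F(Z^1,\dots,Z^N,W)\|_{2q}.
\]
If $g$ is locally Lipschitz on $\R^d$ and depends measurably on the sample, then for
$t\in(0,1]$ we have
$g(U_t)-g(U'_t)=\int_0^1\nabla g(U'_t+\lambda(U_t-U'_t))(U_t-U'_t)d\lambda$ almost surely, and
\begin{equation}\label{eq:mv}
\|g(U_t)-g(U'_t)\|_q\le C\|\nabla g(W_t)\|_{4q}\|U_t-U'_t\|_{2q}.
\end{equation}
\end{lem}

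\begin{proof}
Let $\mathcal{E}=\exp(-\int_0^1a\cdot dW-\frac12\int_0^1|a|^2ds)$. Novikov's condition holds.
So under $\mathcal{E}d\mathbb{P}$ the sample keeps its law, and $U$ is a Brownian motion
independent of it. By the Cauchy--Schwarz inequality,
\[
\E[\mathcal{E}^{-1}]\le
\E\big[e^{2\int a\cdot dW-2\int|a|^2ds}\big]^{1/2}\,\E[e^{3K}]^{1/2}\le C.
\]
The first claim follows from
$\E|F|^q\le\E[\mathcal{E}|F|^{2q}]^{1/2}\E[\mathcal{E}^{-1}]^{1/2}$.

By that claim and Rademacher's theorem, for each $\lambda$ the function $g$ is almost surely
differentiable at $U'_t+\lambda(U_t-U'_t)$. By Fubini's theorem, almost surely this holds for
almost every $\lambda$. The mean value formula follows, because $g$ is Lipschitz on the
segment. H\"older's inequality and the first claim then give \eqref{eq:mv}.
\end{proof}

Say that a field $g$ is in $\cL(\kappa)$ if, for all $q<\infty$ and $t\in(0,1)$,
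\[
\|g(W_t,t)\|_q+\|\nabla g(W_t,t)\|_q+\sqrt{1-t}\,\|\partial_tg(W_t,t)\|_q\le C\kappa.
\]
A product of members of $\cL(\kappa)$ and $\cL(\kappa')$ is in $\cL(\kappa\kappa')$.

\begin{lem}\label{lem:quad}
(a) Let $\xi=M+A$, where $M$ is a continuous local martingale in some filtration and $A$ is
continuous with total variation $\mathrm{TV}(A)$ on $[0,1]$. Then
\[
\|Q^l[\xi]^*\|_q+\|Q^l[\xi_{1-\cdot}]^*\|_q
\le C\Delta_l\big(\|\langle M\rangle_1^{1/2}\|_q+\|\mathrm{TV}(A)\|_q\big).
\]
(b) $\cL(\kappa)\subset\cG(\kappa)$.
\end{lem}

\begin{proof}
(a) Let $\omega(s)=\tau_s+\Delta_l-s\in[0,\Delta_l]$. At a grid point $t$, integration by parts
on each grid interval gives
\[
Q^l_t[\xi]=\int_0^t\omega(s)d\xi_s,\qquad
Q^l_t[\xi_{1-\cdot}]=-\int_{1-t}^1\omega(1-s)d\xi_s.
\]
Between grid points, each process moves by at most $2\Delta_l(\xi-\xi_0)^*$. The
Burkholder--Davis--Gundy inequality gives the claim.

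(b) Let $g\in\cL(\kappa)$. Only the quadrature bound needs proof. Recall that
\[
\widetilde W_t=W_{1-t}-W_1+\int_0^t\frac{W_{1-u}}{1-u}du
\]
is a Brownian motion in the filtration generated by $W_{1-\cdot}$ and the sample. Put
\begin{gather*}
M_t=\int_0^t\nabla g(W_u,u)dW_u,\qquad
\widetilde M_t=\int_0^t\nabla g(W_{1-u},1-u)d\widetilde W_u,\\
A_t=\int_0^t\Big\{\partial_tg(W_u,u)+\frac{\nabla g(W_u,u)W_u}{2u}\Big\}du.
\end{gather*}
We claim that, for $0<s<t<1$,
\begin{equation}\label{eq:fb}
g(W_t,t)-g(W_s,s)=\tfrac12(M_t-M_s)+\tfrac12(\widetilde M_{1-t}-\widetilde M_{1-s})+A_t-A_s.
\end{equation}
For smooth $g$, apply It\^o's formula to $g(W_u,u)$ on $[s,t]$ and to $g(W_{1-u},1-u)$ on
$[1-t,1-s]$, and subtract. The Laplacian terms cancel, leaving \eqref{eq:fb}.

For general $g$, condition on the sample and mollify in $(x,t)$. The first derivatives of the
mollified functions are locally bounded and converge almost everywhere. Since $W_u$ has a
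density, all the integrals over these intervals converge in probability. This proves
\eqref{eq:fb}, which extends to $s=0$ by continuity.

By Minkowski's and H\"older's inequalities, $\langle M\rangle_1^{1/2}$ and
$\langle\widetilde M\rangle_1^{1/2}$ have $L_q$-norm at most $C\kappa$, and
\[
\|\mathrm{TV}(A)\|_q\le C\kappa\int_0^1\{(1-u)^{-1/2}+u^{-1/2}\}du\le C\kappa.
\]
Now apply (a) to $M/2+A$ and to $\widetilde M/2$.
\end{proof}

\begin{lem}\label{lem:fields}
We have $b,\hat b,\nabla b\in\cG(1)$, $\gamma,\beta\in\cG(N^{-1/2})$ and $\rho\in\cG(N^{-1})$.
Under (B2), also $\nabla^2b\in\cG(1)$ and $\nabla\beta\in\cG(N^{-1/2})$.
\end{lem}

\begin{proof}
Let $F\in\cT_0$, and put $x_i=W_t+\sqrt{1-t}\,Z^i\sim\mathcal{N}_d(0,I)$. At $(W_t,t)$, the
quantities $\widehat F$, $\nabla\widehat F$ and $\sqrt{1-t}\,\partial_t\widehat F$ are the
averages of
\[
F(x_i),\qquad\nabla F(x_i),\qquad-\tfrac12\nabla F(x_i)Z^i.
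\]
These variables are bounded in every $L_q$, uniformly in $t$. Given $W_t$ they are i.i.d., and
their conditional means are the corresponding quantities for $\overline F$. The conditional
Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:mz}
\widehat F,\ \overline F\in\cL(1),\qquad\widehat F-\overline F\in\cL(N^{-1/2}).
\end{equation}
This applies to $F=f$ and $F=\nabla f$, and under (B2) to $F=\nabla^2f$.

By Jensen's inequality, $1/\hat h\le\widehat{1/f}$ and $1/h\le\overline{1/f}$. The chain rule
then gives $1/\hat h,1/h\in\cL(1)$, so $b,\hat b\in\cL(1)$. The identities
\[
r=\frac{\hat h-h}{h},\qquad\beta=\frac{\nabla(\hat h-h)}{h}-rb,\qquad
\gamma=\frac{h}{\hat h}\beta,\qquad\rho=-r\gamma
\]
show that $r,\beta,\gamma\in\cL(N^{-1/2})$ and $\rho\in\cL(N^{-1})$. The field
$\nabla\beta=\nabla^2r$ is linear in $\nabla^j(\hat h-h)$, $j\le2$, with coefficients that are
polynomials in $1/h$, $\nabla h$ and $\nabla^2h$. So $\nabla\beta\in\cL(N^{-1/2})$ under (B2).
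By Lemma \ref{lem:quad}(b), all these fields lie in the corresponding classes $\cG$.

It remains to prove that $\nabla^kb\in\cG(1)$ under (B$k$), for $k\in\{1,2\}$. Here we use the
smoothing of the heat semigroup. The field $\nabla^kb$ is a polynomial in $1/h$ and in
$\nabla^jh=\overline{\nabla^jf}$, $j\le k+1$. This gives the first bound in the definition of
$\cG(1)$. The second follows from the Gaussian integration by parts formula
\[
\nabla^{k+2}h(x,t)=(1-t)^{-1/2}\,\E\big[\nabla^{k+1}f(x+\sqrt{1-t}\,Z)\otimes Z\big].
\]
For the third, note that $\nabla^jh(W_t,t)=\E[\nabla^jf(W_1)|\mathcal{F}_t]$, $0\le j\le k+1$,
are continuous martingales. Their suprema and quadratic variations have all moments. So does
the supremum of $1/h(W_t,t)\le\E[1/f(W_1)|\mathcal{F}_t]$. By It\^o's formula,
$\nabla^kb(W_t,t)=M_t+A_t$, where $\langle M\rangle_1$ and $\mathrm{TV}(A)$ are bounded by a
polynomial in these suprema times the sum of these quadratic variations. Lemma
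\ref{lem:quad}(a) completes the proof.
\end{proof}

\begin{lem}\label{lem:euler}
For all $q<\infty$, $\|(X^{l,N}-X^{\infty,N})^*\|_q+\|(X^l-X^\infty)^*\|_q\le C\Delta_l$.
Hence $\|(U^{l,\lambda}-U^{\infty,\lambda})^*\|_q\le C\Delta_l$.
\end{lem}

\begin{proof}
By \eqref{eq:euler},
\[
X^{\infty,N}_t-X^{l,N}_t=\int_0^t\big\{\hat b(X_s^{\infty,N},s)-\hat b(X_s^{l,N},s)\big\}ds
+Q^l_t[\hat b(X^{l,N}_\cdot,\cdot)].
\]
Lemma \ref{lem:path} and Gr\"onwall's inequality give
$(X^{\infty,N}-X^{l,N})^*\le e^KQ^l[\hat b(X^{l,N}_\cdot,\cdot)]^*$. By H\"older's inequality
and Lemma \ref{lem:gir}, the $L_q$-norm of the right side is at most
$C\|Q^l[\hat b(W_\cdot,\cdot)]^*\|_{4q}$. This is at most $C\Delta_l$ by Lemma
\ref{lem:fields}. The same proof applies with $b$ in place of $\hat b$.
\end{proof}

\begin{lem}\label{lem:int}
If $g\in\cG(\kappa)$ and $H\in\cP(\kappa')$, then the family
$I^l_t=\int_0^tg(U^{l,\lambda}_{\tau_s},\tau_s)H^l_{\tau_s}ds$ is in $\cP(\kappa\kappa')$,
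uniformly in $\lambda\in[0,1]$.
\end{lem}

\begin{proof}
Write $g^l_s=g(U^{l,\lambda}_s,s)$. Lemma \ref{lem:gir} gives $\|g^l_s\|_q\le C\kappa$, so
$\|\dot I^l_s\|_q\le C\kappa\kappa'$. Next, $I^\infty_t-I^l_t=T_1+T_2+T_3$, where
\[
T_1=\int_0^t(g^\infty_s-g^l_s)H^\infty_sds,\quad
T_2=\int_0^t(g^l_s-g^l_{\tau_s})H^\infty_sds,\quad
T_3=\int_0^tg^l_{\tau_s}(H^\infty_s-H^l_{\tau_s})ds.
\]
For $T_1$, \eqref{eq:mv} and Lemma \ref{lem:euler} give
$\|g^\infty_s-g^l_s\|_q\le C\kappa\Delta_l(1-s)^{-1/2}$, which is integrable in $s$. For $T_2$,
integration by parts gives
\[
|T_2|\le Q^l[g^l]^*\Big(|H_0^\infty|+2\int_0^1|\dot H^\infty_s|ds\Big),
\]
and $\|Q^l[g^l]^*\|_q\le C\kappa\Delta_l$ by Lemma \ref{lem:gir}. For $T_3$, the definition of
$\cP(\kappa')$ gives
\[
\|H^\infty_s-H^l_{\tau_s}\|_q\le\|H^\infty_s-H^\infty_{\tau_s}\|_q
+\|H^\infty_{\tau_s}-H^l_{\tau_s}\|_q\le C\kappa'\Delta_l.
\]
By H\"older's and Minkowski's inequalities, $\|T_j^*\|_q\le C\kappa\kappa'\Delta_l$ for
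$j=1,2,3$.
\end{proof}

\begin{lem}\label{lem:linear}
Let $\nu$ be a probability measure on $[0,1]$, and put
$A^l_s=\int\nabla b(U^{l,\lambda}_{\tau_s},\tau_s)\nu(d\lambda)$. If $I\in\cP(\kappa)$ and
$H^l_t=I^l_t+\int_0^tA^l_sH^l_{\tau_s}ds$ for all $l\in\N_0\cup\{\infty\}$, then
$H\in\cP(\kappa)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:path}, $|A^l_s|\le K$. Hence $(H^l)^*\le e^K(I^l)^*$ and
$|\dot H^l_s|\le|\dot I^l_s|+K(H^l)^*$. This gives the first bound in the definition of
$\cP(\kappa)$. In particular, the family which equals $H^\infty$ at every level is in
$\cP(\kappa)$. Apply Lemma \ref{lem:int} to this family, with $g=\nabla b$, and integrate
against $\nu$. It follows that
\[
J^l_t=\int_0^t\big(A^\infty_sH^\infty_s-A^l_sH^\infty_{\tau_s}\big)ds
\]
satisfies $\|(J^l)^*\|_q\le C\kappa\Delta_l$. Finally,
\[
H^\infty_t-H^l_t=(I^\infty_t-I^l_t)+J^l_t+\int_0^tA^l_s(H^\infty_{\tau_s}-H^l_{\tau_s})ds.
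\]
Gr\"onwall's inequality gives $(H^\infty-H^l)^*\le e^K\{(I^\infty-I^l)^*+(J^l)^*\}$, and
H\"older's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alt} R. Altmeyer. Approximation of occupation time functionals. \emph{Bernoulli} 27 (2021).
\bibitem{bg} J. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conf.} (2015), 3656--3667.
\bibitem{dg} K. Dareiotis and M. Gerencs\'er. On the regularisation of the noise for the Euler--Maruyama scheme with irregular drift. \emph{Electron. J. Probab.} 25 (2020).
\bibitem{djkw} G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
\bibitem{follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer (1985).
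\bibitem{fps} H. F\"ollmer, P. Protter and A. N. Shiryayev. Quadratic covariation and an extension of It\^o's formula. \emph{Bernoulli} 1 (1995).
\bibitem{ht} A.-L. Haji-Ali and R. Tempone. Multilevel and multi-index Monte Carlo methods for the McKean--Vlasov equation. arXiv:1610.09934.
\bibitem{huang} J. Huang, Y. Jiao, L. Kang, X. Liao, J. Liu and Y. Liu. Schr\"odinger--F\"ollmer sampler. \emph{IEEE Trans. Inform. Theory} (2025).
\bibitem{jly} A. Jasra, K. J. H. Law and F. Yu. Unbiased filtering of a class of partially observed diffusions. \emph{Adv. Appl. Probab.} 54 (2022).
\bibitem{jiao} Y. Jiao, L. Kang, Y. Liu and Y. Zhou. Convergence analysis of Schr\"odinger--F\"ollmer sampler without convexity. arXiv:2107.04766.
\bibitem{kn} T. Kaneko and Y. Nakano. Total variation bounds for Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities. arXiv:2611.02542.
\bibitem{lwz} H. Lin, X. Wang and X. Zhang. Accelerated Schr\"odinger--F\"ollmer samplers. arXiv:2605.26800.
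\bibitem{lz} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158 (1988).
\bibitem{mss} M. B. Majka, M. Sabate-Vidales and \L. Szpruch. Multi-index antithetic stochastic gradient algorithm. arXiv:2006.06102.
\bibitem{mcl} D. McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17 (2011).
\bibitem{ns} A. Neuenkirch and M. Sz\"olgyenyi. The Euler--Maruyama scheme for SDEs with irregular drift: convergence rates via reduction to a quadrature problem. arXiv:1904.07784.
\bibitem{rho} X. Ren, Z. He and D. Ouyang. Likelihood-free Schr\"odinger--F\"ollmer sampling for Bayesian inference with fixed-proposal reuse. arXiv:2611.01271.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63 (2015).
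\bibitem{rbcjk} H. Ruzayqat, A. Beskos, D. Crisan, A. Jasra and N. Kantas. Unbiased estimation using a class of diffusion processes. arXiv:2203.03013.
\bibitem{st} \L. Szpruch and A. Tse. Antithetic multilevel particle system sampling method for McKean--Vlasov SDEs. arXiv:1903.07063.
\bibitem{wz1} X. Wang and X. Zhang. Multimodal sampling via Schr\"odinger--F\"ollmer samplers with temperatures. arXiv:2512.23965.
\bibitem{wz2} X. Wang and X. Zhang. Total variation error bounds for Schr\"odinger--F\"ollmer samplers. arXiv:2611.12447.
\end{thebibliography}

\end{document}
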